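\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{pro}{\textbf{Proposition}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pb}{\textbf{Problem}}
\newtheorem{rmk}{\textbf{Remark}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\SC}{\mathbb{S}^2_{\mathbb{C}}}
\newcommand{\GC}{SO(3,\mathbb{C})}

\title{\LARGE\bf Attitude Synchronization on $SO(3)$ Using Partial and Unlabeled Measurements of Generic Unknown Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which vector measurements allow a network of rigid bodies to synchronize its attitudes. Each agent measures its angular velocity and its own fixed subset of $n$ constant, unknown inertial directions. The results hold for almost every choice of these directions. In the unlabeled case, the agents are not told which directions they have in common, or with whom. We prove that the synchronized attitudes are the only minimizers of the number of distinct body-frame vectors in the network if and only if, however the agents are split into two groups, at least three directions are seen by both groups. This allows networks in which no two agents have more than one direction in common. If the condition fails, there is a twin visibility pattern such that no controller succeeds on both. In the labeled case, synchronization is possible if and only if a counting inequality holds and a mirror ambiguity is absent. Under the respective conditions, a randomized distributed feedback synchronizes the agents from every initial state with probability one, on any connected undirected communication graph, at the kinematic and dynamic levels. The feedback requires exact measurements and the value of $n$ (labeled case) or an upper bound on it (unlabeled case). No polynomial bound on the convergence time is claimed.
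\end{abstract}

\section{Introduction}
A group of spacecraft, cameras or aerial vehicles can align its attitudes only if its measurements relate the body frames to one another. Much of the literature assumes that neighbors know their relative attitudes \cite{SLL,Tron}. The main difficulty is then the topology of $SO(3)$, which creates undesired attractors for the standard gradient laws on graphs with long cycles \cite{Markdahl}.

Onboard sensors, however, usually report directions. Sarlette and Lageman \cite{SL} attached one unknown direction to each link and asked when agreement of the measured vectors implies agreement of the attitudes. They obtained necessary conditions and sufficient conditions. Tran, Ahn and Kim \cite{Tran} treated a class of leader--follower networks with inter-agent directions. Boughellaba, Berkane and Tayebi \cite{BBT} proved almost global synchronization on trees when all agents measure the same unknown inertial directions, and a velocity-free design followed in \cite{Afshari}.

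The model of \cite{BBT}, which is our starting point, makes two sensing assumptions. Every agent sees every direction, and all agents number the directions in the same way. Both are reasonable for gravity and the magnetic field, but not for features in an image. Different agents see different features, and for unknown directions there is no catalog from which common labels could be read. Robots with anonymous measurements typically match their observations to each other \cite{Franchi}. This requires overlap: two agents with one direction in common cannot tell, from their own data, which direction it is.

We drop both assumptions and ask exactly when synchronization remains possible. Throughout, visibility is fixed, each agent sees at least two directions, and the statements hold for almost every choice of constant directions. The contributions are the following.
\begin{enumerate}
\item For labeled measurements, we give a necessary and sufficient combinatorial condition for the existence of a synchronizing controller (Theorem~\ref{th:lab}). Necessity holds even for centralized controllers with memory and randomization.
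\item For unlabeled measurements, we prove that synchronization is equivalent to minimizing the number of distinct measured vectors exactly when every split of the agents has three directions seen on both sides. Otherwise, the pattern has a twin such that no controller succeeds on both (Theorem~\ref{th:unl}). This is the main result. The recovery of labels and relative attitudes from one snapshot tolerates sufficiently small errors (Proposition~\ref{pr:noise}).
\item We construct randomized distributed schemes that attain both conditions with exact measurements (Theorem~\ref{th:law}). They converge with probability one from every initial state, on every connected undirected graph. They need the number of directions in the labeled case and an upper bound on it in the unlabeled case, but neither the visibility pattern nor the inertia matrices.
\end{enumerate}

The closest mathematical results come from rigidity theory. Uniqueness of a generic labeled configuration with given distances, up to congruence, is characterized in the plane \cite{Connelly,JJ} and on the sphere \cite{CW}. Global rigidity has been applied to the registration of labeled Euclidean patches with reflections allowed \cite{SC}. Our Lemma~\ref{le:fold} is a signed, complex, spherical counterpart of the description of planar realizations by partial reflections due to Jackson, Jord\'an and Szabadka \cite{JJS}. Its proof uses Connelly's idea that equivalent generic realizations share their stresses \cite{Connelly}. Reconstruction from unlabeled Euclidean distances was established in \cite{GTT,GGJ}, and we follow those papers in comparing measurement varieties. Their theorems do not cover directions, for which we recover the labels by a different argument based on the symmetry $a\mapsto-a$. To our knowledge, neither of our two conditions has been obtained before for attitude synchronization.

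Sections~\ref{s2} and~\ref{s3} fix the notation and the problems. Section~\ref{s4} states the solvability conditions, and Section~\ref{s5} gives the distributed schemes. Examples and conclusions follow in Sections~\ref{s6} and~\ref{s7}. The proofs are in the appendices.

\section{Preliminaries}\label{s2}
\subsection{Notations}
We write $\Sp$ for the unit sphere in $\mathbb{R}^3$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $[x]^\times y=x\times y$. The terms ``uniform'' and ``almost every'' refer to the rotation-invariant measures on spheres and $SO(3)$, to Lebesgue measure, and to their products. A unit quaternion $q=(\eta,v)$ represents the rotation $I_3+2\eta[v]^\times+2([v]^\times)^2$, and $\otimes$ is the quaternion product. The half-turn about $u\neq0$ is $2uu^\top/(u^\top u)-I_3$.

\subsection{Graphs and Visibility Patterns}
The agents form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. They communicate over a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, in which $\mathcal N_i$ is the set of neighbors of $i$.

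A \emph{pattern} is a family $S=(S_1,\dots,S_N)$ of subsets of $\{1,\dots,n\}$, each with at least two elements, whose union is $\{1,\dots,n\}$. Agent $i$ sees the directions indexed by $S_i$. No relation between $S$ and $\mathcal G$ is assumed. For $C\subset\mathcal V$, let $S_C=\bigcup_{i\in C}S_i$. The directions that $C$ shares with the other agents form the set
\[
\partial C:=S_C\cap S_{\mathcal V\setminus C}.
\]
Partitions of $\mathcal V$ always have at least two parts, all nonempty.
\begin{itemize}
\item The pattern is \emph{overbraced} if every partition $\mathcal P$ satisfies
\begin{equation}\label{count}
\sum_{C\in\mathcal P}\bigl(2|S_C|-3\bigr)>2n-3 .
\end{equation}
\item A \emph{mirror partition} is one in which every set $\partial C$ has exactly two elements and these pairs are not all equal.
\item The pattern is \emph{$3$-linked} if $|\partial C|\ge3$ for every nonempty proper subset $C$ of $\mathcal V$.
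\end{itemize}
Inequality \eqref{count} is a strict form of the count of Lov\'asz and Yemini \cite{LY}. For two parts, it says that $|\partial C|\ge2$. A $3$-linked pattern has no mirror partition. It is also overbraced, because
\[
\sum_{C\in\mathcal P}|S_C|-n\ \ge\ \frac12\sum_{C\in\mathcal P}|\partial C|\ \ge\ \frac32|\mathcal P| .
\]

\section{Problem Statement}\label{s3}
The attitude $R_i\in SO(3)$ and the body-frame angular velocity $\omega_i$ of agent $i$ obey
\begin{align}
\dot R_i&=R_i[\omega_i]^\times,\label{kin}\\
J_i\dot\omega_i&=-[\omega_i]^\times J_i\omega_i+\tau_i,\label{dyn}
\end{align}
with $J_i$ symmetric and positive definite. The input is $\omega_i$ at the kinematic level and $\tau_i$ at the dynamic level. Let $R=(R_1,\dots,R_N)$ and $\mathcal A=\{R:R_1=\dots=R_N\}$.

A \emph{scene} is a constant, unknown list $a=(a_1,\dots,a_n)\in(\Sp)^n$. Agent $i$ measures $\omega_i$ and the vectors
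\begin{equation}\label{meas}
b^i_\ell=R_i^\top a_\ell,\qquad \ell\in S_i .
\end{equation}
The measurements are \emph{labeled} if each vector comes with its index $\ell$. They are \emph{unlabeled} if agent $i$ receives only the set $B_i=\{b^i_\ell:\ell\in S_i\}$.

A \emph{strategy} is any causal rule that generates the inputs from the measurements and yields well-defined trajectories. It may be centralized, discontinuous or randomized, and it may have memory. It \emph{solves} a pattern if, for almost every scene and almost every initial state, $R_i(t)-R_j(t)\to0$ for all $i,j$ with probability one.

\begin{pb}[Labeled]\label{pb1}
Find all patterns that can be solved with labeled measurements, and solve them by a distributed feedback.
\end{pb}

\begin{pb}[Unlabeled]\label{pb2}
Find the patterns for which unlabeled measurements determine the relative attitudes when the pattern itself is unknown, and solve them by one distributed feedback.
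\end{pb}

The model describes distant features, such as uncatalogued stars or points on the horizon, with a different part of the scene hidden from each agent. Any number of directions may be seen by one agent only. Directions tied together by exact relations, such as the sides of a triangle of nearby landmarks, form a null set of scenes and are not covered.

\section{Conditions for Attitude Synchronization}\label{s4}
\subsection{Labeled measurements}
A law that compares equally labeled vectors has nothing left to correct once
\begin{equation}\label{out}
b^i_\ell=b^j_\ell\qquad\text{for all } i,j\in\mathcal V,\ \ell\in S_i\cap S_j .
\end{equation}
The first theorem says when \eqref{out} forces synchronization, and shows that no other use of the measurements can do better.

\begin{thm}\label{th:lab}
At either the kinematic or the dynamic level, the following statements are equivalent:
\begin{enumerate}[i)]
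\item The pattern is overbraced and has no mirror partition.
\item For almost every scene, \eqref{out} implies $R\in\mathcal A$.
\item Some strategy with labeled measurements solves the pattern.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lab}.
\end{proof}

There are thus only two obstructions. If \eqref{count} fails, the shared directions impose no more equations than there are unknown rotation parameters. If a mirror partition exists, no part shares enough directions to fix the handedness of the shared portion of the scene.

\subsection{Unlabeled measurements}
Without labels, the agents cannot test \eqref{out}. The number of distinct body-frame vectors in the network,
\begin{equation}
\nu(R):=\bigl|B_1\cup\dots\cup B_N\bigr|,
\end{equation}
does not depend on labels. For a scene with distinct directions, $\nu=n$ on $\mathcal A$. Away from $\mathcal A$, true coincidences are lost, but false ones can be created by turning different directions onto each other. The main theorem decides when the false coincidences can never make up for the lost ones.

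\begin{thm}\label{th:unl}
Consider a pattern $S$ with $n$ directions.
\begin{enumerate}[i)]
\item If $S$ is $3$-linked, then for almost every scene
\[
\nu(R)>n\qquad\text{for all } R\notin\mathcal A .
\]
\item If $S$ is not $3$-linked, then for almost every scene some $R\notin\mathcal A$ has $\nu(R)\le n$. Moreover, there is a pattern $S'$, possibly equal to $S$, with $n$ directions and $|S'_i|=|S_i|$ for all $i$, such that no strategy with unlabeled measurements solves both $S$ and $S'$, at either level.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:unl}.
\end{proof}

For a $3$-linked pattern, one unlabeled snapshot therefore determines $n$, all correspondences and all relative attitudes. They are given by the explanation of the snapshot that uses the fewest directions. This principle survives small errors.

\begin{pro}\label{pr:noise}
Let the pattern be $3$-linked. For almost every scene, there are $\varepsilon_0,\kappa>0$ such that the following holds for all $R$ and all $\varepsilon\in[0,\varepsilon_0]$. Let each vector \eqref{meas} be reported with an error of norm at most $\varepsilon$. Choose rotations $\hat R_i$ and a finite set $\mathcal C\subset\Sp$, and assign each report $\tilde b$ of agent $i$ to a point of $\mathcal C$ within distance $\varepsilon$ of $\hat R_i\tilde b$. If these choices minimize $|\mathcal C|$, then $|\mathcal C|=n$, two reports are assigned to the same point exactly when they come from the same direction, and
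\[
\|\hat R_i^\top\hat R_j-R_i^\top R_j\|\le\kappa\varepsilon\qquad\text{for all } i,j .
\]
\end{pro}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{rmk}
Item ii) of Theorem~\ref{th:unl} concerns agents that do not know the pattern. Prior information that excludes the twin $S'$ could remove this ambiguity. We do not study that intermediate model.
\end{rmk}

\section{Distributed Attitude Synchronization}\label{s5}
The schemes below let the agents build a common catalog of the scene, and then turn each body toward the frame of that catalog. Agreement through auxiliary variables \cite{SS}, random restarts and quaternion feedback \cite{Wen} are standard devices. Theorems~\ref{th:lab} and~\ref{th:unl} guarantee that a consistent catalog of the right size is correct.

\subsection{Catalog dynamics}
For a catalog size $m$, agent $i$ stores a unit quaternion $q_i=(\eta_i,v_i)$, with rotation $Q_i$, and a list $c^i=(c^i_1,\dots,c^i_m)\in(\Sp)^m$. It transmits only $c^i$. For each of its measurements $b$, it forms $y=Q_i^\top b$ and computes
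\begin{align}
U_i&=\sum_{\ell\in S_i}\|y^i_\ell-c^i_\ell\|^2&&\text{(labeled)},\label{Ul}\\
U_i&=\sum_{y\in Q_i^\top B_i}\ \prod_{r=1}^m\|y-c^i_r\|^2&&\text{(unlabeled)}.\label{Uu}
\end{align}
Its local mismatch is $V_i=U_i+\sum_{j\in\mathcal N_i}\|c^i-c^j\|^2$. With a gain $k>0$, the variables flow according to
\begin{align}
\xi_i&=k\sum_{y}y\times\nabla_yU_i,\label{xi}\\
\dot q_i&=\tfrac12\,q_i\otimes(0,\xi_i)-\tfrac12\,(0,\omega_i)\otimes q_i,\label{qdot}\\
\dot c^i_r&=-k\bigl(I_3-c^i_r(c^i_r)^\top\bigr)\nabla_{c^i_r}V_i .\label{cdot}
\end{align}
In addition, agent $i$ \emph{resets} at random times, with intensity $\gamma V_i$, where $\gamma>0$. At a reset, it redraws $(q_i,c^i)$ uniformly and independently of the past. Only stored variables jump.

In the labeled case, the agents run one copy of these dynamics, with $m=n$. In the unlabeled case, they know a bound $\bar n\ge n$ and run one copy for each $m=1,\dots,\bar n$. At time $t$, agent $i$ selects the smallest $m$ whose copy it has not reset during $[t/2,t]$, or $\bar n$ if there is none. Below, $q_i$ and $\xi_i$ refer to the selected copy.

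\subsection{Synchronization at the kinematic and dynamic levels}
With gains $k_q,k_\omega>0$, the inputs are
\begin{align}
\omega_i&=\xi_i+k_qv_i&&\text{(kinematic level)},\label{lawk}\\
\tau_i&=k_qv_i-k_\omega\omega_i&&\text{(dynamic level)}.\label{lawd}
\end{align}

\begin{thm}\label{th:law}
Let $\mathcal G$ be connected and undirected, and let the measurements be exact. Assume one of the following:
\begin{enumerate}[a)]
\item The measurements are labeled, $n$ is known, and the pattern is overbraced and has no mirror partition.
\item The measurements are unlabeled, a bound $\bar n\ge n$ is known, and the pattern is $3$-linked.
\end{enumerate}
Then, for almost every scene, all positive gains and every initial state, the following statements hold with probability one:
\begin{enumerate}[i)]
\item The copy with $m=n$ has finitely many resets, and in that copy all $R_iQ_i$ converge exponentially to one rotation $R_\infty$.
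\item Every agent eventually selects this copy and keeps it.
\item Under \eqref{kin}, \eqref{lawk}, and also under \eqref{kin}, \eqref{dyn}, \eqref{lawd}, one has $R_i(t)\to R_\infty$ and $\omega_i(t)\to0$ for all $i$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

\begin{rmk}
Theorem~\ref{th:law} asserts convergence with probability one. This differs from the almost global asymptotic stability obtained in \cite{BBT} with smooth memoryless laws. The resets perform a search, whose duration may grow very quickly with the size of the network. The theorem shows that the conditions of Section~\ref{s4} can be attained by local feedback, and makes no claim of efficiency.
\end{rmk}

\section{Examples}\label{s6}
\emph{Full visibility.} If every agent sees every direction, as in \cite{BBT}, the labeled condition holds for all $n\ge2$. The unlabeled condition holds exactly when $n\ge3$.

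\emph{Three anonymous directions per agent.} Take a simple $3$-edge-connected cubic graph, such as the cube or the Petersen graph. Put an agent at each vertex and give each edge a direction seen by its two ends. The pattern is $3$-linked. No two agents have more than one direction in common, so no pair can find its relative attitude from its own data, even with labels. The network nevertheless synchronizes without labels. It still does so if each agent also sees any number of private directions, which it cannot distinguish from the shared ones.

\emph{A pattern that needs labels.} Apply the same construction to $K_{2,4}$. For a partition with $p$ parts and $e$ crossing edges, \eqref{count} reads $2e>3(p-1)$. If the two vertices of degree four lie in one part, then $e\ge2(p-1)$. Otherwise, $e\ge p+2$ and $p\le6$. The pattern is therefore overbraced. A mirror partition would have $e=p$, hence $p=2$ and two equal pairs, which is excluded. So Theorem~\ref{th:lab} applies, although the pattern is not $3$-linked.

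\emph{A pure mirror obstruction.} Let six agents see the six pairs of four directions. Any proper group $C$ has at most $2|S_C|-3$ members, so the left side of \eqref{count} is at least $6>5$. The partition into single agents is a mirror partition. No strategy solves this pattern, although it is overbraced.

\section{Conclusions}\label{s7}
For fixed visibility and almost every scene, we have characterized when labeled vector measurements allow attitude synchronization, and when unlabeled ones do so with the pattern unknown. Common visibility, common labels and pairwise recoverable attitudes are all unnecessary: three directions across every split of the network suffice. It remains open whether these conditions can be attained in polynomial time, and how the closed loop should be designed under persistent noise or changing visibility.

\appendices
\section{Two Lemmas on Generic Scenes}\label{app:fold}
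The proof of Theorem~\ref{th:unl} produces complex solutions, so we work over $\mathbb C$. Let $\SC$ and $\GC$ be the complex solution sets of the equations defining $\Sp$ and $SO(3)$. They are irreducible varieties of dimensions $2$ and $3$. Transposes are taken without conjugation.

Call $a\in(\SC)^n$ \emph{generic} if every polynomial with rational coefficients that vanishes at $a$ vanishes on $(\SC)^n$. Almost every real scene is generic. At a generic point, any three or fewer directions are linearly independent, and $a_r^\top a_s\notin\{0,\pm1\}$ for $r\ne s$.

We use standard facts about a polynomial map on an irreducible variety \cite{Harris}. Its image contains a dense open subset of its Zariski closure $Z$. Every nonempty fiber has dimension at least that of the domain minus $\dim Z$. On a dense open set, the differential maps onto the tangent space of $Z$. We also use a consequence of Chevalley's theorem:
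\begin{itemize}
\item[(G)] Consider a property of $a$ expressed by polynomial equations with rational coefficients, logical connectives and quantifiers over $\mathbb C$. It holds at one generic point if and only if it holds at all generic points, if and only if it holds on a Zariski dense set.
\end{itemize}

Let $a$ be generic and let $H$ be a set of pairs in $\{1,\dots,n\}$. Put $f(a)=(a_r^\top a_s)_{\{r,s\}\in H}$, and let $\operatorname{rank}H$ be the rank of $df(a)$. A \emph{stress} at $a$ is a vector $\lambda\in\mathbb C^H$ that annihilates the image of $df(a)$. Equivalently,
\begin{equation}\label{stress}
\sum_{s:\{r,s\}\in H}\lambda_{rs}a_s\in\mathbb C\,a_r\qquad\text{for every } r .
\end{equation}
The stresses form a space of dimension $|H|-\operatorname{rank}H$.

If $H$ touches $w\ge2$ indices, then $\operatorname{rank}H\le2w-3$, since infinitesimal rotations lie in the kernel. Call $H$ \emph{rigid} if equality holds. A \emph{fan} consists of one pair together with all pairs joining its two elements to the other indices of a set. It is rigid, because the variation of a direction is determined by those of its inner products with two others. An infinitesimal rotation is determined by its action on two directions. Hence the union of two rigid sets with a common pair is rigid.

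For $e=\{r,s\}$, let $h_e$ be the half-turn about $a_r\times a_s$. It reverses both $a_r$ and $a_s$.

\begin{lem}\label{le:fold}
Let the pattern be overbraced and $a$ generic. Suppose that $Y_i\in\GC$ and $c\in(\SC)^n$ satisfy
\begin{equation}\label{signed}
Y_ia_\ell=\pm c_\ell\qquad(i\in\mathcal V,\ \ell\in S_i),
\end{equation}
where the signs may depend on $i$ and $\ell$. Then there is a finite tree whose vertices are distinct elements of $\GC$, including all $Y_i$, and whose edges are marked by distinct pairs, such that:
\begin{enumerate}[a)]
\item The edge marked $e$ joins two vertices $O$ and $Oh_e$.
\item If $\ell\in S_i\cap S_j$, then $\ell$ belongs to every mark on the path from $Y_i$ to $Y_j$.
\end{enumerate}
\end{lem}
\begin{proof}
For $O\in\GC$, define the \emph{block} $F_O=\{\ell:Oa_\ell=\pm c_\ell\}$. Let $H$ be the set of pairs contained in some block. For $\{r,s\}\in H$, we have $c_r^\top c_s=\sigma_{rs}a_r^\top a_s$ with a unique sign $\sigma_{rs}$.

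If $e=\{r,s\}\subset F_O\cap F_{O'}$, then $O^{-1}O'$ maps $a_r$ to $\pm a_r$ and $a_s$ to $\pm a_s$. The signs agree because $a_r^\top a_s\ne0$, so $O^{-1}O'$ is $I_3$ or $h_e$. Thus each $e\in H$ lies in the blocks of exactly two rotations, $O$ and $Oh_e$. Join them by an edge marked $e$. This defines a finite multigraph $\Gamma$ on the rotations with $|F_O|\ge2$, with one edge for each pair in $H$. Every $Y_i$ is a vertex, since $S_i\subset F_{Y_i}$.

\emph{Step 1: stresses transfer from $a$ to $c$.} Regard $\sigma$ as a diagonal map of $\mathbb C^H$, and let $Z$ be the closure of the image of $f$. The point $\sigma f(a)=f(c)$ lies in that image. By (G), $\sigma Z\subset Z$, and equality holds because $\sigma^2$ is the identity. In terms of Zariski tangent spaces,
\[
\operatorname{im}df(c)\subset T_{f(c)}Z=\sigma T_{f(a)}Z=\sigma\operatorname{im}df(a).
\]
Hence $\sigma\lambda$ is a stress at $c$ whenever $\lambda$ is a stress at $a$.

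\emph{Step 2: every stress at $a$ is a sum of stresses supported in single blocks.} We use induction on the number $w$ of indices touched by the stress $\lambda$. Any stress is a sum of stresses of minimal support contained in its own support, so we may assume that $\lambda\neq0$ has minimal support. The stresses on this support form a line. The support therefore has at most $2w-2$ pairs, and some touched index $r$ lies in at most three of them. By \eqref{stress} and linear independence, it lies in exactly three, say $\{r,s_p\}$ for $p=1,2,3$.

Put $c'_p=\sigma_{rs_p}c_{s_p}$ and $t_p=a_r^\top a_{s_p}=c_r^\top c'_p$, and define
\[
u_p=\lambda_{rs_p}(a_{s_p}-t_pa_r),\qquad u'_p=\lambda_{rs_p}(c'_p-t_pc_r).
\]
Equation \eqref{stress} and Step 1 give $\sum_pu_p=\sum_pu'_p=0$. Also,
\[
u_p^\top u_p=\lambda_{rs_p}^2(1-t_p^2)=(u'_p)^\top u'_p .
\]
The identity $2u_1^\top u_2=u_3^\top u_3-u_1^\top u_1-u_2^\top u_2$ and its permutations show that the two triples have the same inner products. Hence $(a_r,a_{s_1},a_{s_2},a_{s_3})$ and $(c_r,c'_1,c'_2,c'_3)$ have the same Gram matrix, which has rank three. An orthogonal matrix maps the first list to the second, and either it or its negative lies in $\GC$. So $r,s_1,s_2,s_3$ belong to one block.

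The six pairs of these four indices carry a nonzero stress $\lambda'$, since their rank is at most five. Each index touched by $\lambda'$ lies in at least three pairs of its support, so all six coefficients are nonzero. Condition \eqref{stress} determines the three coefficients at $r$ up to a common factor. Subtracting a multiple of $\lambda'$ from $\lambda$ thus removes $r$ and touches no new index. This completes the induction.

\emph{Step 3: all $Y_i$ lie in one component of $\Gamma$.} Let $H_1,H_2,\dots$ be the sets of marks of the components, and let $W_p$ be the set of indices touched by $H_p$. All pairs in $F_O$ mark edges at $O$. They form a rigid set, and blocks of adjacent vertices have a common pair. Hence each $H_p$ is rigid. By Step 2, the stress space of $H$ is the direct sum of those of the $H_p$. Therefore
\[
\sum_p\bigl(2|W_p|-3\bigr)=\operatorname{rank}H\le2n-3 .
\]
Group the agents by the component that contains $Y_i$. The group $C$ of component $p$ has $S_C\subset W_p$, and every term in the sum is positive. Two or more groups would contradict \eqref{count}.

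\emph{Step 4: paths in $\Gamma$.} Consider a walk from $O$ to $O'$ with distinct marks $e_1,\dots,e_d$, and let $\ell\in F_O\cap F_{O'}$. We claim that $\ell$ belongs to every $e_p$. Since $O'=Oh_{e_1}\cdots h_{e_d}$, we have $h_{e_1}\cdots h_{e_d}a_\ell=\pm a_\ell$. Suppose that $p$ is the largest index with $\ell\notin e_p$. The later half-turns only reverse $a_\ell$, so
\begin{equation}\label{word}
h_{e_p}a_\ell=\pm h_{e_{p-1}}\cdots h_{e_1}a_\ell .
\end{equation}
After clearing denominators, this is a polynomial identity with rational coefficients at a generic point. It therefore holds, with the same sign, for every real scene with pairwise nonparallel directions.

Write $e_p=\{r,s\}$. In such a scene, let $a_s$ tend to $a_r$ along the great circle with unit normal $u\perp a_r$, keeping the other directions fixed. The pairs $e_1,\dots,e_{p-1}$ differ from $e_p$, so they remain nonparallel in the limit. The right side of \eqref{word} thus has a limit independent of $u$. The left side equals $2(u^\top a_\ell)u-a_\ell$, which depends on $u$ because $a_\ell$ is not parallel to $a_r$. This contradiction proves the claim, and with it b).

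Finally, $\Gamma$ has no loops since $h_e\ne I_3$. If it had a cycle with marks $e_1,\dots,e_d$, $d\ge2$, the claim applied to both elements of $e_1$ would give $e_2=e_1$. So the component found in Step 3 is a tree.
\end{proof}

Let $\mathcal I=\{(i,\ell):\ell\in S_i\}$ index the measurements. An \emph{association} $T$ is a division of $\mathcal I$ into nonempty classes, and $T(i,\ell)$ denotes the class of $(i,\ell)$. The true association $T_0$ has one class for each $\ell$. Define
\begin{gather*}
\Phi_T:\GC^N\times(\SC)^{|T|}\to(\SC)^{\mathcal I},\\
\Phi_T(Y,c)_{(i,\ell)}=Y_i^\top c_{T(i,\ell)},
\end{gather*}
and let $Z_T$ be the closure of its image. This variety is irreducible. The map is constant on the three-dimensional \emph{orbits} $\{(OY,Oc):O\in\GC\}$, so
\begin{equation}\label{dim}
\dim Z_T\le3N+2|T|-3 .
\end{equation}

\begin{lem}\label{le:uniq}
Let $a$ be generic.
\begin{enumerate}[a)]
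\item If the pattern is $3$-linked, then \eqref{signed} implies that all $Y_i$ are equal.
\item If the pattern is overbraced and has no mirror partition, the same holds when all signs in \eqref{signed} are positive.
\item For a pattern as in b), $\dim Z_{T_0}=3N+2n-3$. Moreover, vectors $w_i$ satisfying $(w_i-w_j)\times a_\ell=0$ for all $i,j$ and $\ell\in S_i\cap S_j$ are all equal.
\end{enumerate}
\end{lem}
\begin{proof}
a) If $Y_i\ne Y_j$, delete an edge on the path between them in the tree of Lemma~\ref{le:fold}. This splits the agents into two nonempty groups whose shared directions all lie in the mark of that edge. There are at most two such directions, a contradiction.

b) If $\ell\in S_i\cap S_j$ and the path from $Y_i$ to $Y_j$ has length $d$, then $Y_ja_\ell=(-1)^dY_ia_\ell$. So $d$ is even. Since $|\partial C|\ge2$ for every nonempty proper $C$, any two agents are joined by a chain of agents in which consecutive members share a direction. All distances between the $Y_i$ are therefore even.

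Suppose that $Y_i\ne Y_j$, and let $O$ follow $Y_i$ on the path to $Y_j$. No agent has rotation $O$. The branches at $O$ divide the agents into at least two nonempty parts. If the part $C$ lies beyond the edge marked $e$, then $\partial C\subset e$, and hence $\partial C=e$. The marks are distinct, so this is a mirror partition, a contradiction.

c) By b), the fiber of $\Phi_{T_0}$ through $(I_3,\dots,I_3,a)$ is one orbit. This gives equality in \eqref{dim}. The rank of $d\Phi_{T_0}$ at $(Y,a)$ does not depend on $Y$, so by (G) it equals $3N+2n-3$. The kernel is then tangent to the orbit, which is the second assertion.
\end{proof}

\section{Proof of Theorem~\ref{th:lab}}\label{app:lab}
Lemma~\ref{le:uniq}b), with $Y_i=R_i^\top$, shows that i) implies ii). Theorem~\ref{th:law}, whose proof does not use the present theorem, shows that i) implies iii). For the converses, we prove the following claim.

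\emph{Claim.} If i) fails, every set $\mathcal D$ of scenes of full measure contains scenes $a,a'$ for which there are rotations $X_i$, not all equal, with
\begin{equation}\label{amb}
X_ia_\ell=a'_\ell\qquad(i\in\mathcal V,\ \ell\in S_i).
\end{equation}

The claim contradicts ii), by taking $R_i=X_i^\top$. It also contradicts iii). Let $\mathcal D$ be the set of scenes on which a strategy succeeds from almost every initial state. Compare a run in the scene $a$ with a run in $a'$ that has $R'_i(0)=X_iR_i(0)$ and the same initial velocities, controller states and random draws. By \eqref{kin}--\eqref{meas}, both runs have the same measurements and inputs, and $R'_i(t)=X_iR_i(t)$. Left multiplication preserves measure, so for almost every initial state both runs synchronize. But $R_i-R_j\to0$ implies $\|R'_i-R'_j\|\to\|X_i-X_j\|$, which is nonzero for some $i,j$.

\emph{Case 1: there is a mirror partition.} Put $X_i=h_{\partial C}$ for $i\in C$. Define $a'_\ell=-a_\ell$ if several parts see $\ell$, and $a'_\ell=h_{\partial C}a_\ell$ if only the part $C$ does. Then \eqref{amb} holds. The half-turns depend only on the shared directions, so $a\mapsto a'$ preserves measure. We may thus choose a generic $a$ with $a,a'\in\mathcal D$. Different pairs give different half-turns, so the $X_i$ are not all equal.

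\emph{Case 2: \eqref{count} fails.} Choose a violating partition $\mathcal P$ with the least number $p\ge2$ of parts. Every nonempty subfamily $\mathcal P'$ satisfies
\begin{equation}\label{sub}
\sum_{C\in\mathcal P'}\bigl(2|S_C|-3\bigr)\le2\Bigl|\bigcup_{C\in\mathcal P'}S_C\Bigr|-3 .
\end{equation}
This is clear when $|\mathcal P'|$ is $1$ or $p$. In the other cases, a failure of \eqref{sub} would let us merge $\mathcal P'$ and obtain a violating partition with fewer parts.

Put a fan $H_C$ on each $S_C$. In the union of these fans, counted with multiplicity, every set $W$ of at least two indices spans at most $2|W|-3$ pairs. Otherwise, take a minimal counterexample $W$, and let $\mathcal P'$ consist of the parts with $|S_C\cap W|\ge2$. These parts cover $W$, and
\[
\sum_{C\in\mathcal P'}\bigl(2|S_C\cap W|-3\bigr)>2|W|-3 .
\]
Adding $2\sum_{C\in\mathcal P'}|S_C\setminus W|$ to both sides contradicts \eqref{sub}.

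Laman's theorem \cite{Laman} states that a graph with this sparsity has no nonzero equilibrium stress at generic points of the plane. If $a_r=t_r(x_r,1)$, a solution of \eqref{stress} gives the planar equilibrium stress $\lambda_{rs}t_rt_s$ at the points $x_r$. So the union of the fans has no nonzero stress at a generic scene.

Consider the real map
\begin{gather*}
\Psi:SO(3)^p\times(\Sp)^n\to\prod_{C\in\mathcal P}(\Sp)^{S_C},\\
\Psi(Y,c)_{(C,\ell)}=Y_C^\top c_\ell .
\end{gather*}
It is a submersion at $(I_3,\dots,I_3,a)$ for generic $a$. Indeed, a variation of the target prescribes variations of the inner products on each $H_C$. In the absence of stresses, one variation of $c$ produces all of them. Since $H_C$ is rigid, the remainder on $S_C$ is an infinitesimal rotation, which a variation of $Y_C$ supplies. The image of $\Psi$ therefore contains an open set.

By Sard's theorem, and Fubini's theorem in countably many submersion charts, this open set contains a regular value such that the points with $c\in\mathcal D$ are dense in its fiber. The fiber is a union of real orbits, and its dimension is
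\[
3p+2n-2\sum_{C\in\mathcal P}|S_C|\ \ge\ 3 .
\]
If the dimension exceeds three, the fiber contains several orbits.

If it equals three, we use a parity argument of the kind used in \cite{GHT}. Fix one $Y_C$ to be $I_3$. This selects one point in each orbit and gives a map between compact connected manifolds of equal dimension. The bipartite incidence graph of parts and directions has $n+p$ vertices and $n+\frac32(p-1)>n+p-1$ edges, so it has a cycle. Prescribe one vector $u\in\Sp$ at all incidences, except for $-u$ at one incidence of the cycle. Going around the cycle, a preimage would satisfy $c_\ell=-c_\ell$. The map is thus not surjective, so its degree modulo two is zero \cite{Milnor}. Our nonempty fiber has an even number of orbits.

In either case, since orbits are closed, the fiber contains points $(Y,a)$ and $(Y',a')$ in different orbits with $a,a'\in\mathcal D$. The rotations $X_i=Y'_CY_C^\top$, $i\in C$, satisfy \eqref{amb} and are not all equal. This proves the claim and the theorem.

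\section{Proof of Theorem~\ref{th:unl}}\label{app:unl}
\emph{Item i).} Let $a$ be a generic real scene, and suppose that $\nu(R)\le n$. Let $T$ group the measurements according to the value of $R_i^\top a_\ell$, so that $|T|\le n$. We show that $T=T_0$.

Let $y(a)$ be the point with coordinate $a_\ell$ at $(i,\ell)$. Taking $Y_i=R_i^\top$ shows that $y(a)\in\operatorname{im}\Phi_T$. By (G), this holds for a dense set of scenes. The image of $\Phi_T$ is invariant under rotating the coordinates of each agent separately. Hence $Z_{T_0}\subset Z_T$. By Lemma~\ref{le:uniq}c) and \eqref{dim},
\[
3N+2n-3\le\dim Z_T\le3N+2|T|-3 .
\]
Thus $|T|=n$, and irreducibility gives $Z_T=Z_{T_0}$.

Fix a class $K$ of $T$, and let $\sigma_K$ reverse the coordinates indexed by $K$. Replacing $c_K$ by $-c_K$ shows that $\sigma_K$ preserves $\operatorname{im}\Phi_T$. It is therefore an automorphism of $Z_T=Z_{T_0}$. The image of $\Phi_{T_0}$ contains a dense open subset of this variety. Consequently,
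\[
\sigma_K\Phi_{T_0}(Y,x)\in\operatorname{im}\Phi_{T_0}
\]
for all $(Y,x)$ in a nonempty Zariski open set. The map $\sigma_K$ commutes with the separate rotations. So $\sigma_Ky(x)\in\operatorname{im}\Phi_{T_0}$ for a dense set of $x$, and by (G) for $x=a$. In other words, there are $Y_i\in\GC$ and $c\in(\SC)^n$ with
\[
Y_ia_\ell=\begin{cases}-c_\ell,&(i,\ell)\in K,\\ \phantom{-}c_\ell,&(i,\ell)\in\mathcal I\setminus K.\end{cases}
\]
By Lemma~\ref{le:uniq}a), all $Y_i$ are equal. The sign therefore depends only on $\ell$, which means that $K$ is a union of classes of $T_0$.

This holds for every $K$, and both associations have $n$ classes. Hence $T=T_0$. Now \eqref{out} holds, and Lemma~\ref{le:uniq}a) gives $R\in\mathcal A$.

\emph{Item ii).} Let $C$ be a nonempty proper group with $|\partial C|\le2$. We use a geometric form of Whitney's twist \cite{Whitney}. If $\partial C=\{r,s\}$, let $\Theta$ be the half-turn about $a_r+a_s$, which exchanges $a_r$ and $a_s$, and let $\pi$ transpose $r$ and $s$. If $\partial C=\{r\}$, let $\Theta$ be the half-turn about $a_r$. If $\partial C$ is empty, let $\Theta$ be a fixed half-turn. In these last two cases, $\pi$ is the identity.

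For $i\in C$, set $S'_i=S_i$ and $X_i=I_3$. For $i\notin C$, set $S'_i=\pi(S_i)$ and $X_i=\Theta$. Put $a'_\ell=a_\ell$ for $\ell\in S_C$, and $a'_\ell=\Theta a_\ell$ otherwise. Then
\begin{equation}\label{twin}
\{X_ia_\ell:\ell\in S_i\}=\{a'_\ell:\ell\in S'_i\}\qquad\text{for all } i .
\end{equation}
The attitudes $R_i=X_i^\top$ are not synchronized and have $\nu(R)\le n$.

By \eqref{twin}, the triples $(S,a,(R_i))$ and $(S',a',(X_iR_i))$ give identical unlabeled measurements. The map $a\mapsto a'$ preserves measure, because $\Theta$ depends only on directions that are left unchanged. If a strategy solved both patterns, both runs would synchronize for almost every scene and initial state. The comparison following \eqref{amb} shows that this is impossible.

\section{Proof of Proposition~\ref{pr:noise}}\label{app:noise}
Fix a generic real scene. For an association $T$ with $|T|\le n$, let
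\[
g(T)=\min_{X,c}\ \max_{(i,\ell)\in\mathcal I}\|X_ia_\ell-c_{T(i,\ell)}\|,
\]
where $(X,c)$ ranges over the compact set $SO(3)^N\times(\Sp)^{|T|}$. If $g(T)=0$, Theorem~\ref{th:unl} shows that the minimizing $X_i$ are equal. Each class of $T$ then lies in a class of $T_0$, so $T=T_0$. Choose $\varepsilon_0>0$ with $2\varepsilon_0<g(T)$ for the finitely many other associations with $|T|\le n$.

The true attitudes and scene are feasible, so an optimal choice has $|\mathcal C|\le n$. With $X_i=\hat R_iR_i^\top$, each $X_ia_\ell$ lies within $2\varepsilon$ of its assigned point. The assignment is therefore $T_0$, and $\|X_ia_\ell-X_ja_\ell\|\le4\varepsilon$ for $\ell\in S_i\cap S_j$.

By Lemma~\ref{le:uniq}, the sum of the squares of these differences vanishes only on $\mathcal A$, and its Hessian is positive definite transversally to $\mathcal A$. By compactness, it is at least a positive multiple of $\max_{i,j}\|X_i-X_j\|^2$. The estimate follows from $\|\hat R_i^\top\hat R_j-R_i^\top R_j\|=\|X_i-X_j\|$.

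\section{Proof of Theorem~\ref{th:law}}\label{app:law}
Fix a generic real scene and one copy. Put $X_i=R_iQ_i$ and $z_i=(X_i,c^i)\in\mathcal M:=SO(3)\times(\Sp)^m$. Then $y^i_\ell=X_i^\top a_\ell$, and \eqref{kin} and \eqref{qdot} give $\dot X_i=X_i[\xi_i]^\times$. Since $\dot y^i_\ell=y^i_\ell\times\xi_i$, equations \eqref{xi} and \eqref{cdot} are the flow $\dot z=-k\operatorname{grad}V$ of
\[
V=\sum_iU_i+\sum_{\{i,j\}\in\mathcal E}\|c^i-c^j\|^2 .
\]
Note that $V\le\sum_iV_i\le2V$. A reset makes $z_i$ uniform on $\mathcal M$, whatever the value of $R_i$. Thus $z$ is a Markov process on the compact manifold $\mathcal M^N$, with bounded jump rates, and its law does not depend on the physical motion.

\emph{Step 1: the zeros of $V$.} At a zero, the catalogs agree because $\mathcal G$ is connected. In the labeled case, Lemma~\ref{le:uniq}b) shows that all $X_i$ equal some $X$, and $c^i_\ell=X^\top a_\ell$. The function $V$ is a sum of squares. By Lemma~\ref{le:uniq}c), its linearized residuals vanish only along this set of zeros. Its Hessian is therefore positive definite transversally to that set.

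In the unlabeled case, the common catalog contains every $X_i^\top a_\ell$, so $\nu(X_1,\dots,X_N)\le m$. By Theorem~\ref{th:unl}, there is no zero if $m<n$. For $m=n$, the zeros are those of the labeled case, up to a permutation of the catalog. Near such a zero, all but one factor of each product in \eqref{Uu} are bounded away from zero. The Hessian is again transversally positive definite.

For $m=n$, in both cases, compactness now gives $\delta,\mu>0$ such that $\dot V\le-\mu V$ along the flow whenever $V\le\delta$. From such a state, the probability of no further reset is at least $e^{-2\gamma\delta/\mu}$. In that event, $V$ decays exponentially. So does $\|\operatorname{grad}V\|$, which is at most a constant times $\sqrt V$. Hence $\xi_i\to0$ exponentially, and $z$ converges exponentially to a zero.

\emph{Step 2: a mismatch can make every agent reset.} Let $m=n$. Choose a ball $\mathcal B\subset\mathcal M$ centered at $(I_3,a)$, of radius $\rho$, such that $V\le\delta$ whenever all $z_i$ lie within $2\rho$ of its center. Choose $\theta>0$ with the following property: for any $N$ points of $\Sp$, at least half of $\mathcal B$ has its first catalog vector farther than $2\theta$ from all of them. Finally, choose $t_0>0$ so small that flowing for a time $t_0$ moves each $z_i$ by less than $\min\{\rho,\theta/2\}$ and changes each $V_i$ by less than $\delta/(2N)$.

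Suppose that $V>\delta$. Some agent has $V_i>\delta/N$. Order the agents, starting with this one, so that each later agent has an earlier neighbor. Divide an interval of length $t_0$ into $N$ equal slots. Call the $j$th slot successful if it contains exactly one reset, made by the $j$th agent, and the new state lies in $\mathcal B$ with its first catalog vector farther than $2\theta$ from those of all its neighbors.

If the earlier slots were successful, the $j$th agent has intensity at least $\gamma\min\{\delta/(2N),\theta^2\}$ until the next reset in the network. The total intensity is bounded above, and the admissible new states have measure bounded below. Each slot thus succeeds with a conditional probability bounded below by a positive constant. Consequently, there is $p_0>0$, independent of the starting state, such that with probability at least $p_0$ every agent resets during the interval and $V\le\delta$ at its end.

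\emph{Step 3: items i) and ii).} Let $E$ be the event that the copy $m=n$ eventually stays in $\{V\le\delta\}$ without resets. By Steps 1 and 2, the conditional probability of $E$, given the past at any time, is at least $p_0e^{-2\gamma\delta/\mu}$. By L\'evy's zero--one law, $E$ has probability one. This proves i).

Item ii) needs proof only in the unlabeled case. For $m<n$, the function $V$ has a positive minimum. Repeat Step 2 with $\delta$ below this minimum and $\mathcal B=\mathcal M$, omitting the requirement on the final value of $V$. For suitable $t_0,p_0>0$, each agent resets in every interval of length $t_0$ with conditional probability at least $p_0$. The probability that it has no reset in $[(j+1)/2,j]$ therefore decays exponentially in the integer $j$. By the Borel--Cantelli lemma, it almost surely has a reset in $[t/2,t]$ for all large $t$. The copy $m=n$ eventually has none, so it is selected.

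\emph{Step 4: item iii).} Resets and changes of the selected copy are finite in number on bounded intervals. The torque \eqref{lawd} is a bounded term plus damping, so solutions exist for all time. We work after the last change of selection and the last reset of the copy $m=n$. Equation \eqref{qdot} gives $\dot\eta_i=\frac12v_i^\top(\omega_i-\xi_i)$.

Under \eqref{lawk}, $\dot\eta_i=\frac12k_q(1-\eta_i^2)$. Thus $v_i\to0$ and $\omega_i\to0$. Under \eqref{lawd}, the function $W_i=\frac12\omega_i^\top J_i\omega_i+2k_q(1-\eta_i)\geq0$ satisfies
\[
\dot W_i=-k_\omega\|\omega_i\|^2+k_qv_i^\top\xi_i .
\]
Since $\xi_i$ is integrable, $\omega_i$ is bounded and square integrable. Then $\dot\omega_i$, $\dot v_i$ and $\ddot\omega_i$ are bounded. Barbalat's lemma gives $\omega_i\to0$ and $\dot\omega_i\to0$, and \eqref{dyn} yields $v_i\to0$. At both levels, $Q_i\to I_3$, and therefore $R_i=X_iQ_i^\top\to R_\infty$.

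\end{document}
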